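# Linear contraction of SDC methods in both stiffness limits by Bruhat sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral deferred correction (SDC) sweeps based on LU decomposition are known to have spectral radius $\mathcal O(|z|^{1/n})$ on $n$ nodes in the non-stiff limit of the differential formulation, and $\mathcal O(|z|^{-1/n})$ in the stiff limit of the quadrature formulation. We replace the LU decomposition by the Bruhat decomposition. On every grid of distinct positive nodes, this gives real lower triangular sweeps with positive diagonal whose limit iteration matrix squares to zero. The exponent improves from $1/n$ to $1$, and $k$ sweeps reduce the error by $\mathcal O(|z|^{k-1})$ or $\mathcal O(|z|^{1-k})$, respectively, with constants depending on the grid. For suitable parameters the iteration converges for all $z\le 0$. On Radau IIa and Gauss points, no stationary sweep with positive diagonal attains better exponents. On these points a second construction yields a spectral radius below $1/2$ on the negative real axis and at most $2|z|/n$ in the left half-plane, for all $n$.

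**Keywords** spectral deferred correction · diagonally implicit Runge-Kutta · Bruhat decomposition · contraction rate

**Mathematics Subject Classification (2000)** 65L06 · 65F10 · 65M70

## 1 Introduction

Spectral deferred correction methods [8] solve the equations of an $n$-stage collocation scheme by sweeping repeatedly through the nodes. In algebraic terms, the dense collocation matrix is approximated by a triangular one [15]. Weiser [17] proposed to take the approximation from an LU decomposition, for both the differential (DSDC) and the quadrature (QSDC) formulation. For the quadrature form the same splitting appears in van der Houwen and de Swart [13], and its existence was proved in [11]. Each formulation has one critical limit of the stiffness parameter $z$, in which the LU choice makes the iteration matrix $G(z)$ nilpotent. Provided the decomposition exists, Theorem 3.1 of [17] gives
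$$\rho(G(z))\le c|z|^{1/n}\quad\text{for DSDC as } z\to0,$$
and correspondingly $\rho(G(z))=\mathcal O(|z|^{-1/n})$ for QSDC as $z\to-\infty$. One power of $z$ is thus guaranteed only every $n$ sweeps.

Related constructions share this dependence on $n$. The constant diagonal splittings of [1,3] rest on LU decompositions as well, and the diagonal MIN-SR-FLEX sweeps of [5] remove the stiff limit error in $n$ iterations. The recent order theory in [2] concerns the non-stiff limit of the quadrature formulation, which is not the critical one. The work closest to ours is [14], where the Runge-Kutta matrix is transformed to $2\times2$ blocks and each block is approximated by a triangular matrix. Related schemes are found in [4,6,16]. The approximation in [14] is in general triangular only after the transformation, so it does not define a sweep through the nodes.

We show that the dependence of the exponent on $n$ can be removed by ordinary sweeps with one real solve per node. After fixing notation in Section 2, we construct and classify in Section 3 all sweeps with positive diagonal whose limit iteration matrix squares to zero. They exist on every grid of distinct positive nodes and attain the exponent $1$. For suitable parameters they converge on the whole negative real axis. Section 4 gives a second family with explicitly known spectral radius. In Section 5 we prove that the exponents are optimal on Radau IIa and Gauss points, and that LU-based QSDC has the exact exponent $1/(n-1)$ on every grid. An example is worked out in Section 6.

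## 2 SDC sweeps and the collocation matrix

We first write both SDC variants in a common form, and then derive the properties of the collocation matrix on which the construction rests.

### 2.1 Sweeps and iteration matrices

Throughout, $n\ge2$ and the normalized grid is $0=t_0<t_1<\dots<t_n\le1$. Norms are Euclidean. The differentiation matrix $D\in\mathbb R^{n\times n}$ maps $(p(t_i))_{i=1}^n$ to $(p'(t_i))_{i=1}^n$ for all $p\in\mathbb P_n$ with $p(0)=0$. Its inverse $A=D^{-1}$ is the Runge-Kutta matrix. For $\dot y=f(y,t)$, $y(0)=y_0$, and step size $\tau$, the collocation solution $y^*$ satisfies
$$D(y^*-y_0\mathbf 1)=\tau F(y^*),\qquad F(y)_i=f(y_i,\tau t_i).$$
For systems, matrices act by Kronecker products.

A *sweep matrix* is a real lower triangular matrix $\hat A$ with positive diagonal. With $\hat D=\hat A^{-1}$ it defines the iterations
$$\text{DSDC:}\qquad \hat D(y^k-y^{k-1})=\tau F(y^k)-D(y^{k-1}-y_0\mathbf 1),\tag{2.1}$$
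$$\text{QSDC:}\qquad y^k-\tau\hat AF(y^k)=y_0\mathbf 1+\tau(A-\hat A)F(y^{k-1}).\tag{2.2}$$
In [17], (2.2) is multiplied by a lower bidiagonal matrix, which does not change the iterates.

On the test equation $\tau f(y,t)=zy$, both variants propagate the error by
$$G(z)=(\hat M-wI)^{-1}(\hat M-M)=(I-w\hat M^{-1})^{-1}N,\qquad N=I-\hat M^{-1}M,\tag{2.3}$$
with $M,\hat M,w$ from Tab. 2.1.

| method | $M$ | $\hat M$ | $w$ |
|---|---|---|---|
| DSDC | $D$ | $\hat D$ | $z$ |
| QSDC | $A$ | $\hat A$ | $1/z$ |

**Table 2.1** Joint notation for the two variants.

For $w\to\infty$, every sweep has $\|G(z)\|=\mathcal O(|w|^{-1})$. The critical limit is $w\to0$, where $G(z)\to N$. Since $M$ is not triangular (Lemma 2.2 gives $A_{1n},D_{1n}\ne0$), $N$ never vanishes. We will also use
$$\det(I-G(z))=\frac{\det(M-wI)}{\det(\hat M-wI)}.\tag{2.4}$$

*Radau IIa and Gauss points.* Let $\nu=n-1$ for Radau IIa and $\nu=n$ for Gauss points. Then
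$$\det(I-zA)=Q(z):=\sum_{l=0}^n\binom nl\frac{(n+\nu-l)!}{(n+\nu)!}(-z)^l\tag{2.5}$$
is the denominator of the $(\nu,n)$ Padé approximant of $e^z$, and all its zeros have positive real part [10, Sections IV.3–IV.5].

### 2.2 Bruhat decomposition

The leading minors of $A$ are known to be nonzero [11]. We need other minors as well, including those of the resolvent.

**Lemma 2.1** *Let $s\ge0$. Then $D+sI$ is invertible, and every square submatrix of $(D+sI)^{-1}$ formed from the first $j$ rows and any $j$ columns is invertible.*

*Proof* Let $0\le j\le n$ and let $\mathcal J$ be a set of $j$ indices. Assume $y_i=0$ for $i\le j$ and $((D+sI)y)_i=0$ for $i\notin\mathcal J$. Both claims follow once we show $y=0$.

Let $p\in\mathbb P_n$ satisfy $p(0)=0$ and $p(t_i)=y_i$, and put $q=p'+sp$. The function $e^{st}p$ vanishes at $t_0,\dots,t_j$ and has derivative $e^{st}q$. By Rolle's theorem, $q$ has a zero in each interval $(t_{i-1},t_i)$, $1\le i\le j$. Together with the nodes $t_i$, $i\notin\mathcal J$, these are $n$ distinct positive zeros.

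For $s=0$ we have $\deg q<n$, hence $q=0$. For $s>0$, the function $e^{st}p$ also tends to zero as $t\to-\infty$. This gives a further, negative zero of $q\in\mathbb P_n$, and again $q=0$. Thus $e^{st}p$ is constant and $p=0$. ∎

In particular, $A$ has no eigenvalue in $(-\infty,0]$, and $\det A>0$. From now on we write $m=\lfloor n/2\rfloor$ and $j'=n+1-j$, and denote the unit vectors by $e_j$.

**Lemma 2.2** *There are unit lower triangular matrices $L_1,L_2$ and an invertible antidiagonal matrix $\Pi$, with $\Pi e_{j'}=\pi_je_j$, such that*
$$A=L_1\Pi L_2.\tag{2.6}$$
*Moreover, $\pi_j\pi_{j'}<0$ for $j\le m$, and $\pi_{m+1}>0$ if $n$ is odd.*

*Proof* Let $J$ be the reversal matrix. By Lemma 2.1 with $s=0$, the leading minors of $AJ$ are nonzero. Hence $AJ=L_1\operatorname{diag}(\pi)U$ with $L_1$ unit lower and $U$ unit upper triangular. Setting $\Pi=\operatorname{diag}(\pi)J$ and $L_2=JUJ$ gives (2.6).

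Fix $j$ and let $v=L_2^{-1}e_{j'}$, so that $Av=\pi_jL_1e_j$. The polynomial $p\in\mathbb P_n$ with $p(0)=0$ and $p'(t_i)=v_i$ satisfies
$$p'(t_i)=0\ \ (1\le i<j'),\quad p'(t_{j'})=1,\qquad p(t_i)=0\ \ (0\le i<j),\quad p(t_j)=\pi_j.$$
So $p'$ has $n-j$ zeros at nodes and one zero in each interval $(t_{i-1},t_i)$, $1\le i<j$. These $n-1$ zeros are all zeros of $p'$, and they are simple. Therefore $p'$ has constant sign on $(t_{j-1},t_j)$, and this is the sign of $\pi_j$.

If $j\le j'$, the zeros between this interval and $t_{j'}$ are $t_j,\dots,t_{j'-1}$, and the sign is $(-1)^{j'-j}=(-1)^{n+1}$. If $j>j'$, they are the $j-j'-1$ zeros in $(t_{j'},t_{j-1})$, and the sign is $(-1)^n$. Both assertions follow. ∎

Computing the Bruhat decomposition (2.6) thus amounts to an LU decomposition of $A$ with reversed columns.

## 3 Square-zero DIRK sweeps by Bruhat decomposition

Both outer factors in (2.6) are lower triangular, so only $\Pi$ needs to be approximated. This matrix couples the indices in pairs $(j,j')$, and each pair can be treated separately.

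### 3.1 Construction and contraction rate

Choose any $\gamma_1,\dots,\gamma_m>0$. Set $\gamma_{j'}=-\pi_j\pi_{j'}/\gamma_j$ for $j\le m$, and $\gamma_{m+1}=\pi_{m+1}$ if $n$ is odd. We call
$$\hat A=L_1\hat\Pi L_2,\qquad \hat\Pi=\operatorname{diag}(\gamma_1,\dots,\gamma_n)+2\sum_{j=1}^m\pi_{j'}e_{j'}e_j^T,\tag{3.1}$$
a *Bruhat sweep*. It is lower triangular with diagonal entries $\gamma_i$, which are positive by Lemma 2.2.

**Lemma 3.1** *For both DSDC and QSDC, a sweep matrix satisfies $N^2=0$ if and only if it is a Bruhat sweep.*

*Proof* For DSDC we have $N=-(\hat A-A)D$. For QSDC we have $D(\hat A-A)=(D\hat A)N$, where $D\hat A=(I-N)^{-1}$ commutes with $N$. In both cases $N^2=0$ is therefore equivalent to
$$(\hat A-A)D(\hat A-A)=0.\tag{3.2}$$

Let $\hat A$ be given by (3.1). For $j\le m$ put
$$u_j=e_j+\frac{\pi_{j'}}{\gamma_j}e_{j'},\qquad v_j=e_j-\frac{\pi_j}{\gamma_j}e_{j'}.$$
Then $\hat\Pi-\Pi=\sum_{j\le m}\gamma_ju_jv_j^T$. Since $\Pi^{-1}u_j=e_j/\gamma_j+e_{j'}/\pi_j$, we have $v_i^T\Pi^{-1}u_j=0$ for all $i,j$. With $X=L_1(u_1,\dots,u_m)$, $Y=L_2^T(v_1,\dots,v_m)$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$, this reads
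$$\hat A-A=X\Gamma Y^T,\qquad Y^TDX=0,\tag{3.3}$$
and (3.2) follows.

Conversely, assume (3.2). The lower triangular matrix $C=L_1^{-1}\hat AL_2^{-1}$ has positive diagonal and satisfies $C\Pi^{-1}C=2C-\Pi$. Partition this equation into blocks of sizes $m$, $n-2m$, $m$.

Block $(1,3)$ gives $C_{11}=-\Pi_{13}C_{33}^{-1}\Pi_{31}$. The right hand side is upper triangular, so $C_{11}$ and $C_{33}$ are diagonal, with entries satisfying $c_{jj}c_{j'j'}=-\pi_j\pi_{j'}$. Block $(1,1)$ gives $C_{31}=2\Pi_{31}$. For odd $n$, blocks $(1,2)$ and $(2,3)$ give $C_{32}=0$ and $C_{21}=0$, and then block $(2,2)$ gives $(C_{22}-\pi_{m+1})^2=0$. Hence $C$ has the form of $\hat\Pi$. ∎

A perturbation of size $|w|$ usually moves the eigenvalues of a square-zero matrix by $|w|^{1/2}$. In (2.3), however, the perturbation is multiplicative, and we obtain the full power.

**Theorem 3.1** *Let $\hat A$ be a Bruhat sweep on any grid, and let $r>0$ be smaller than all diagonal entries of $\hat M$. Then there is a constant $c<\infty$ such that*
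$$\rho(G(z))\le c|w|\qquad\text{and}\qquad\|G(z)^k\|\le c^k|w|^{k-1}\quad\text{for all }k\ge1$$
*whenever $|w|\le r$ or $\operatorname{Re}w\le0$. Here $w=z$ for DSDC and $w=1/z$ for QSDC.*

*Proof* The matrix $R=(I-w\hat M^{-1})^{-1}$ satisfies $R=I+w\hat M^{-1}R$. From $N^2=0$ we obtain $NRN=wN\hat M^{-1}RN$, and hence $G^2=wG\hat M^{-1}G$. By induction,
$$G^k=w^{k-1}(G\hat M^{-1})^{k-1}G.$$
As a function of $w$, the matrix $G$ has no poles in the closed set under consideration and vanishes at infinity. It is therefore bounded there. The norm estimate holds with $c=\max\{1,\|\hat M^{-1}\|\}\sup\|G\|$. Taking $k$-th roots and letting $k\to\infty$ bounds the spectral radius. ∎

The same mechanism works for nonlinear systems.

**Corollary 3.1** *Let $y^*$ be a collocation solution, and let $y^k$ be iterates of a Bruhat sweep.*

*(a) For DSDC, assume $\|f(u,t)-f(v,t)\|\le\ell\|u-v\|$ for all $u,v,t$, and $\eta:=\tau\ell\|\hat A\|\le1/2$. Put $x^k=y^k-y^*$.*

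*(b) For QSDC, assume $\|f(u,t)-f(v,t)\|\ge\ell\|u-v\|$ for all $u,v,t$ with $\ell>0$, and $\eta:=\|\hat D\|/(\tau\ell)\le1/2$. Put $x^k=F(y^k)-F(y^*)$.*

*In both cases, $\|x^k\|\le(2\|N\|)^k\eta^{k-1}\|x^0\|$ for $k\ge1$.*

*Proof* Subtracting the collocation equation from (2.1) or (2.2) gives $x^k=Nx^{k-1}+r^k$. Here $r^k=\tau\hat A(F(y^k)-F(y^*))$ in case (a) and $r^k=\tau^{-1}\hat D(y^k-y^*)$ in case (b). In both cases $\|r^k\|\le\eta\|x^k\|$, so $\|x^k\|\le2\|Nx^{k-1}\|$. For $k\ge1$ we also have $Nx^k=Nr^k$, and thus $\|Nx^k\|\le\eta\|N\|\|x^k\|$. Induction completes the proof. ∎

In particular, DSDC gains one order in $\tau$ with each sweep after the first, for every $n$.

### 3.2 Convergence on the negative real axis

Parabolic problems also excite intermediate values of $z$, for which Theorem 3.1 does not imply convergence. We use the free parameters to cover them. The last step of the following proof is a uniform version of the scaling argument of Fisher and Fuller [9].

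**Theorem 3.2** *For every grid there is $\epsilon_0>0$ such that the Bruhat sweeps with $\gamma_j=\epsilon^{j-m-1}$, $j\le m$, and $0<\epsilon\le\epsilon_0$ have the following property. For both DSDC and QSDC, all eigenvalues of $G(z)$ lie in $[0,1)$ for all $z\le0$, and $\sup_{z\le0}\rho(G(z))<1$.*

*Proof* At $z=0$ the iteration matrix is nilpotent, so let $z=-s<0$.

*Reduction to size $m$.* By (3.3) we have $\hat D=D-DX\Gamma Y^TD$, and hence
$$(I-G)^{-1}=\begin{cases}I+s(I+sA)^{-1}X\Gamma Y^T&\text{for QSDC,}\\ I-(I+sA)^{-1}X\Gamma Y^TD&\text{for DSDC.}\end{cases}$$
Note that $D(I+sA)^{-1}=D-s(I+sA)^{-1}$ and $Y^TDX=0$. In both cases the nonzero eigenvalues of $G$ are therefore the numbers $\sigma/(1+\sigma)$, where $\sigma$ is a nonzero eigenvalue of $W\Gamma$ with
$$W=sY^T(I+sA)^{-1}X.$$

Put $\theta=s/(1+s)$ and $A_\theta=(1-\theta)I+\theta A$. By Lemma 2.1, $A_\theta$ is invertible for all $\theta\in[0,1]$. From $A_\theta^{-1}=D+(1-\theta)(I-D)A_\theta^{-1}$ we obtain
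$$W=\theta(1-\theta)H(\theta,\epsilon),\qquad H(\theta,\epsilon)=Y^T(I-D)A_\theta^{-1}X.$$
The matrices $X$ and $Y$ are polynomials in $\epsilon$, so these identities and $Y^TDX=0$ extend to $\epsilon=0$. There, $X=L_1E$ and $Y=L_2^TE$ with $E=(e_1,\dots,e_m)$. It suffices to show that $H(\theta,\epsilon)\Gamma$ has positive eigenvalues for all $\theta\in[0,1]$ and small $\epsilon>0$.

*Leading minors.* Let $h_j(\theta)$ be the leading principal minors of $H(\theta,0)$, with $h_0=1$. The matrix $H(0,0)=E^TL_2L_1E$ is unit lower triangular, so $h_j(0)=1$. The matrix
$$H(1,0)=-Y^TD^2X=-E^T\Pi^{-1}L_1^{-1}L_2^{-1}\Pi^{-1}E$$
is upper triangular with diagonal entries $-1/(\pi_j\pi_{j'})$, so $h_j(1)\ne0$.

For $0<\theta<1$, the matrix $H(\theta,0)$ is a positive multiple of
$$E^TL_2(I+sA)^{-1}L_1E=E^TL_2(D+sI)^{-1}L_2^{-1}\Pi^{-1}E.$$
The first $j$ rows of $L_2$ are supported in the first $j$ columns, and the first $j$ columns of $L_2^{-1}\Pi^{-1}$ are supported in the last $j$ rows. Thus $h_j(\theta)$ is a nonzero multiple of the upper right $j\times j$ minor of $(D+sI)^{-1}$, which is nonzero by Lemma 2.1. By continuity, all $h_j$ have a positive lower bound on $[0,1]$.

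*Scaling.* Expansion in principal minors gives, uniformly in $\theta$,
$$\det(\sigma I-H\Gamma)=\sum_{l=0}^m(-1)^l\big(h_l(\theta)+\mathcal O(\epsilon)\big)b_l,\qquad b_l=\gamma_1\cdots\gamma_l\,\sigma^{m-l}.$$
Evaluate this at $\sigma_k=\epsilon^{k-m-1/2}$ for $k=0,\dots,m$. There $b_l/b_{l-1}=\epsilon^{l-k-1/2}$, so $b_l\le\epsilon^{1/2}b_k$ for $l\ne k$ and $\epsilon\le1$. The determinant hence equals $b_k\big((-1)^kh_k(\theta)+\mathcal O(\epsilon^{1/2})\big)$. For small $\epsilon$, independently of $\theta$, its sign alternates along $\sigma_0>\dots>\sigma_m>0$. All $m$ eigenvalues are therefore positive.

Finally, $\rho(G(z))$ is continuous on $(-\infty,0]$ and tends to zero as $z\to-\infty$. Its supremum is thus attained and is less than one. ∎

*Remark 3.1* Theorem 3.2 guarantees convergence but not speed, since the supremum tends to one as $\epsilon\to0$. We also have no bound on $\|N\|$, or on $c$ in Theorem 3.1, that is uniform in $n$.

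## 4 DIRK sweeps with explicit contraction factor

If the spectral radius is the only objective, uniform bounds are available. Treating conjugate eigenvalues in $2\times2$ blocks is the idea of [6,14]. The shift $|\lambda|$ used below occurs in [4,16], and the factor $1-\cos\varphi$ is familiar from blended iterations [4]. What we add is that the approximation can be made triangular in the original node ordering. To this end we apply the Bruhat decomposition to the Schur basis.

**Theorem 4.1** *On every grid there is a sweep matrix such that, for both DSDC and QSDC and all $z$ with $\operatorname{Re}z\le0$,*
$$\rho(G(z))=\max_\lambda\frac{2(|\lambda|-\operatorname{Re}\lambda)\,|z|}{\big|1-|\lambda|z\big|^2},\tag{4.1}$$
*where $\lambda$ runs over the eigenvalues of $A$.*

*Proof* Let $A=VT_0V^{-1}$ be a real Schur decomposition. Every invertible real matrix can be written as $V=LPU$ with real unit lower triangular $L$, a permutation matrix $P$, and real upper triangular $U$ [12, Section 3.5]. Then $A=(LP)T(LP)^{-1}$, where $T=UT_0U^{-1}$ is block upper triangular. Each diagonal block $B$ of $T$ is either a number, which is positive by Lemma 2.1, or a real $2\times2$ matrix with nonreal eigenvalues $\lambda,\bar\lambda$.

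We define a block diagonal matrix $\hat T$ with blocks $\hat B$. For a scalar block let $\hat B=B$. For a $2\times2$ block let
$$\hat B=\begin{pmatrix}|\lambda|&0\\ \xi&|\lambda|\end{pmatrix}\qquad\text{or}\qquad\hat B=\begin{pmatrix}|\lambda|&\xi\\0&|\lambda|\end{pmatrix},$$
according to whether $P$ preserves or reverses the order of the two indices of the block. Both off-diagonal entries of $B$ are nonzero, so $\xi$ can be chosen such that $\det(\hat B-B)=0$. By construction $P\hat TP^T$ is lower triangular with positive diagonal, and so is
$$\hat A=LP\hat TP^TL^{-1}.$$

Conjugation by $LP$ makes $G(z)$ block upper triangular. Its diagonal blocks are given by (2.3) with $(B,\hat B)$ in place of $(A,\hat A)$. The scalar blocks vanish. The $2\times2$ blocks are singular, because $\hat B-B$ and $\hat B^{-1}-B^{-1}$ are. Their eigenvalues are thus $0$ and some $\mu$. From (2.4) and $\det\hat B=\det B$ we obtain, for both variants,
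$$1-\mu=\frac{\det(I-zB)}{\det(I-z\hat B)}=1+\frac{2(|\lambda|-\operatorname{Re}\lambda)z}{(1-|\lambda|z)^2}.$$
This proves (4.1). ∎

We call these matrices *Schur sweeps*. Their spectral radius is $\mathcal O(\min\{|z|,|z|^{-1}\})$ in the left half-plane, but $N^2$ need not vanish.

**Corollary 4.1** *Let $\varphi=\max_\lambda|\arg\lambda|$. On every grid, Schur sweeps satisfy $\rho(G(z))\le\sin^2(\varphi/2)<1$ for $z\le0$. On Radau IIa and Gauss points we have $\sin^2(\varphi/2)<1/2$, and*
$$\rho(G(z))\le\min\{1-\cos\varphi,\ 2|z|/n\}<1\qquad\text{for }\operatorname{Re}z\le0.$$

*Proof* The denominator in (4.1) is at least $4|\lambda||z|$ for $z\le0$, and at least $\max\{1,2|\lambda||z|\}$ for $\operatorname{Re}z\le0$. We have $\varphi<\pi$ on every grid, and $\varphi<\pi/2$ on Radau IIa and Gauss points. It remains to show $|\lambda|\le1/n$ on these points. This is a classical bound (cf. [7]), and we include the short argument.

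The polynomial (2.5) satisfies $zQ''+(z-n-\nu)Q'-nQ=0$, so its zeros $1/\lambda$ are simple. At a zero $\zeta$ the differential equation gives
$$n+\nu-\zeta=\sum_{\tilde\zeta\ne\zeta}\frac{2\zeta}{\zeta-\tilde\zeta},$$
where the sum runs over the other zeros. If $\zeta$ has minimal modulus, each term has real part $1+(|\zeta|^2-|\tilde\zeta|^2)/|\zeta-\tilde\zeta|^2\le1$. Hence $|\zeta|\ge\operatorname{Re}\zeta\ge\nu+1\ge n$. ∎

## 5 Sharpness of the exponents

We now show that the exponents obtained above cannot be improved, and that LU-based QSDC does not attain them for $n\ge3$. Both results concern stationary iterations, which use the same matrix in every sweep.

*Arbitrary sweeps.* The obstruction comes from the determinant (2.4), which depends on $\hat M$ only through its diagonal.

**Theorem 5.1** *On Radau IIa and Gauss points, and for both DSDC and QSDC, the number $\beta=(\det M)^{-1/n}-\frac1n\operatorname{tr}M^{-1}$ is positive. Every sweep matrix satisfies*
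$$\liminf_{w\to0}\frac{\rho(G(z))}{|w|}\ge\beta\qquad\text{and}\qquad\liminf_{w\to0}\frac{\|G(z)^k\|}{|w|^{k-1}}>0\quad\text{for all }k\ge1.$$
*For DSDC on Radau IIa points, $\beta\ge2/(15n)$.*

*Proof* Let $g$ be the geometric mean of $\nu+1,\dots,\nu+n$. From (2.5) we read off
$$\det D=g^n,\qquad\operatorname{tr}A=\frac n{n+\nu},\qquad\operatorname{tr}D=n(\nu+1).$$
Thus $\beta=1/g-1/(n+\nu)>0$ for DSDC and $\beta=g-(\nu+1)>0$ for QSDC. For $\nu=n-1$ we have $g\le(3n-1)/2$, so that for DSDC
$$\beta\ge\frac{n-1}{(3n-1)(2n-1)}\ge\frac2{15n}.$$

If $\rho(N)>0$, the first limit is infinite. Otherwise $\det(I-N)=1$, that is, $\det\hat M=\det M$. Then (2.4) gives
$$\det(I-G)=1+w\,(\operatorname{tr}\hat M^{-1}-\operatorname{tr}M^{-1})+\mathcal O(w^2).$$
The inequality of arithmetic and geometric means, applied to the diagonal of $\hat M^{-1}$, shows that the coefficient of $w$ is at least $n\beta$. On the other hand, $|\det(I-G)-1|\le(1+\rho(G))^n-1$, and $\rho(G)\to0$. This proves the first bound.

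Suppose the second limit is zero for some $k$. As $G$ is analytic at $w=0$, we then have $G^k=w^kZ(w)$ with $Z$ analytic. Differentiating (2.3) gives $dG/dw=(\hat M-wI)^{-1}G$. Hence, for all $j\ge1$,
$$\frac d{dw}\operatorname{tr}G^{jk}=jk\operatorname{tr}\big((\hat M-wI)^{-1}G^{jk}\big)=\mathcal O(w^{jk}).$$
The left hand side equals $jk\,w^{jk-1}\operatorname{tr}\big(Z(0)^j\big)+\mathcal O(w^{jk})$. All powers of $Z(0)$ therefore have trace zero, and $Z(0)$ is nilpotent. It follows that $\rho(G)^k=|w|^k\rho(Z(w))=o(|w|^k)$, contradicting the first bound. ∎

On these grids, the norm estimate in Theorem 3.1 thus has the best possible exponent for each $k$. For DSDC on Radau IIa points, the slope $2/n$ in Corollary 4.1 is optimal up to a factor of at most $15$, uniformly in $n$.

*LU-based sweeps.* For QSDC, the sweep of [13,17] is defined by $A=\hat AU$ with $U$ unit upper triangular.

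**Theorem 5.2** *On every grid, the number $\kappa=D_{n1}\prod_{i=1}^{n-1}U_{i,i+1}$ is nonzero. LU-based QSDC satisfies $N^{n-1}\ne0$ and*
$$\rho(G(z))=(1+o(1))\,|\kappa/z|^{1/(n-1)}\qquad\text{as }z\to\infty.$$

*Proof* The minor of $A$ with rows $1,\dots,i$ and columns $1,\dots,i-1,i+1$ equals $\hat A_{11}\cdots\hat A_{ii}U_{i,i+1}$. So $U_{i,i+1}\ne0$ by Lemma 2.1, and $N=I-U$ satisfies $N^{n-1}\neq0$. Moreover $D_{n1}\ne0$, since $t_n$ is a simple zero of the Lagrange polynomial belonging to $t_1$.

By (2.3),
$$\det(\mu I-G)=\frac{\det\big(\mu(I-w\hat D)-N\big)}{\det(I-w\hat D)}.$$
This polynomial in $\mu$ reduces to $\mu^n$ at $w=0$, and its constant term vanishes. We have $\operatorname{adj}(-N)=\pm\big(\prod_iU_{i,i+1}\big)e_1e_n^T$, and $\hat D=UD$ gives $\hat D_{n1}=D_{n1}$. The coefficient of $\mu$ in the numerator is therefore
$$\operatorname{tr}\big(\operatorname{adj}(-N)(I-w\hat D)\big)=\pm\kappa w.$$
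Apart from one zero, the eigenvalues of $G$ thus solve
$$\mu^{n-1}+\sum_{l=1}^{n-2}\mathcal O(w)\mu^l\pm\kappa w+\mathcal O(w^2)=0.$$
Substituting $\mu=|w|^{1/(n-1)}\xi$ and dividing by $|w|$ shows that $|\xi|^{n-1}\to|\kappa|$ for every root. ∎

*Remark 5.1* If $D=\hat DU$ exists, the same computation applies to LU-based DSDC, with $A_{n1}$ in place of $D_{n1}$. The exponent is then exactly $1/(n-1)$ whenever the resulting $\kappa$ is nonzero.

## 6 An example

Consider three Radau IIa points. Here $\pi_1=A_{13}$ and $\pi_3=1/D_{13}$, which gives $-\pi_1\pi_3=(6+\sqrt6)/90$ and $\pi_2=(6-\sqrt6)/20$. The balanced choice $\gamma_1=\gamma_3$ yields the Bruhat sweep
$$\hat A\approx\begin{pmatrix}0.3064&0&0\\0.2029&0.1775&0\\-0.5239&-0.0259&0.3064\end{pmatrix}.$$
Since $m=1$, the matrix $G(z)$ has rank at most one. By (2.4), its only nontrivial eigenvalue is
$$\mu(z)=\frac{-az(1-\delta z)}{(1-\gamma_1z)^2(1-\gamma_2z)},\qquad a\approx0.1903,\quad\delta\approx0.2767.$$
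As $0<\delta<\gamma_1$, we obtain $|\mu|\le a/(\sqrt{\gamma_1}+\sqrt{\gamma_2})^2<0.21$ for $z\le0$, and $|\mu|\le a/(\gamma_1+\gamma_2)<0.4$ for $\operatorname{Re}z\le0$. The grading of Theorem 3.2 is thus not needed here.

For QSDC and $z\to\infty$, the spectral radius behaves like $3.16\,|z|^{-1}$, compared with $0.62\,|z|^{-1/2}$ for the LU sweep. The gain lies in this limit: the worst case over the left half-plane is about $0.37$ for the LU sweep [3], and about $0.34$ for the Schur sweep.

## Conclusion

The exponent $1/n$ is not inherent in triangular sweeps. On every grid of distinct positive nodes, the Bruhat decomposition yields sweeps of the same cost as LU-based ones that remove the error in the critical limit in two iterations and gain one power of the small parameter in each further one. On Radau IIa and Gauss points this is optimal among stationary sweeps with positive diagonal.

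Explicit bounds on the spectral radius that are uniform in $n$ were obtained for Schur sweeps only. Whether Bruhat sweeps admit such bounds, and how large their entries must be for large $n$, remains open.

## References

1. P. Amodio and L. Brugnano. A note on the efficient implementation of implicit methods for ODEs. *J. Comput. Appl. Math.*, 87:1–9, 1997.
2. E. Bronasco, J. Fregin, D. Ruprecht, and G. Vilmart. Order jumps in spectral deferred corrections. arXiv:2604.03013, 2026.
3. L. Brugnano, F. Iavernaro, and C. Magherini. Efficient implementation of Radau collocation methods. arXiv:1302.1037, 2013.
4. L. Brugnano and C. Magherini. Blended implementation of block implicit methods for ODEs. *Appl. Numer. Math.*, 42:29–45, 2002.
5. G. Čaklović, T. Lunet, S. Götschel, and D. Ruprecht. Improving efficiency of parallel across the method spectral deferred corrections. arXiv:2403.18641, 2024.
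6. G.J. Cooper and J.C. Butcher. An iteration scheme for implicit Runge-Kutta methods. *IMA J. Numer. Anal.*, 3:127–140, 1983.
7. K. Dočev. On the generalized Bessel polynomials. *Bulgar. Akad. Nauk. Izv. Mat. Inst.*, 6:89–94, 1962.
8. A. Dutt, L. Greengard, and V. Rokhlin. Spectral deferred correction methods for ordinary differential equations. *BIT*, 40(2):241–266, 2000.
9. M.E. Fisher and A.T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54:417–425, 1958.
10. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II.* Springer, 2nd edition, 1996.
11. W. Hoffmann and J.J.B. de Swart. Approximating Runge-Kutta matrices by triangular matrices. *BIT*, 37(2):346–354, 1997.
12. R.A. Horn and C.R. Johnson. *Matrix Analysis.* Cambridge University Press, 2nd edition, 2013.
13. P.J. van der Houwen and J.J.B. de Swart. Triangularly implicit iteration methods for ODE-IVP solvers. *SIAM J. Sci. Comput.*, 18(1):41–55, 1997.
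14. P.J. van der Houwen and J.J.B. de Swart. Parallel linear system solvers for Runge-Kutta methods. *Adv. Comput. Math.*, 7:157–181, 1997.
15. J. Huang, J. Jia, and M.L. Minion. Accelerating the convergence of spectral deferred correction methods. *J. Comput. Phys.*, 214(2):633–656, 2006.
16. B.S. Southworth, O. Krzysik, and W. Pazner. Fast solution of fully implicit Runge-Kutta and discontinuous Galerkin in time for numerical PDEs, Part II: nonlinearities and DAEs. arXiv:2101.01776, 2021.
17. M. Weiser. Faster SDC convergence on non-equidistant grids by DIRK sweeps. *BIT*, 55:1219–1241, 2015.
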